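# Truthful Online Demand-Response with Private Start-Up and Unit Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A microgrid must cover a shortage, revealed slot by slot, by buying energy from $n$ storage devices. Each device has a public capacity and availability interval, a private start-up cost, and a private unit cost. Hajiesmaili, Chen, Mallada and Chau left open whether this problem admits a good truthful online mechanism. We show that the answer depends on whether the operator can draw surplus energy at will. Under discharge-rate limits, every mechanism that is truthful in expectation has cost ratio $\Omega(n)$, however much it violates capacities. Without rate limits, but with supply required to equal the shortage, the ratio is $\Omega(\sqrt n)$. Without either restriction, we give a polynomial-time, universally truthful, individually rational mechanism with expected cost $O(\log^{15}N)\,B$ and capacity violation $O(\log N)$. Here energy data are integers, $N$ is a known bound on $n$, the horizon and the total shortage, and $B$ is a known bound on the optimal cost.

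## CCS CONCEPTS

**•Hardware → Smart grid; •Theory of computation →** *Online algorithms;* Algorithmic mechanism design;

## KEYWORDS

Microgrid, crowd-sourced storage, truthful online mechanism, start-up cost, competitive analysis

## 1 INTRODUCTION

Electric vehicles and home batteries can help a microgrid through periods of low renewable output. Hajiesmaili et al. [9] formalized the operator's task as the Source Selection and Scheduling Problem (S3P). Devices, called sources, arrive and depart over time. Using a source incurs a start-up cost and a cost per unit of energy, and every shortage must be covered when it appears. Given the optimal cost in advance, and with rate limits omitted, their fractional algorithm has cost ratio $O(n\log n)$ and exceeds capacities by a factor $O(\log n)$.

In a crowd-sourced program, only the owners know these costs. The analysis in [9] assumes honest reports, and mechanism design heads its list of future directions. This paper addresses that question with both costs private.

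**Challenges.** With one private number, it suffices for the allocation to be monotone in the bid. With two, the allocation must be the gradient of a convex utility function [14]. In particular, the energy drawn from a selected source essentially cannot depend on its start-up cost. Online algorithms naturally do the opposite: they select expensive sources late, and so draw less from them.

One can try to repair this by drawing extra energy when a source departs. The amount must then be what the source would have supplied under other bids. Those bids lead to different executions, whose costs are not controlled by the cost of the actual one. Moreover, making one source willing to supply more can tempt all of its competitors to start up.

**Contribution.** We prove the following.

$\triangleright$ In S3P with rate limits, truthfulness forces a cost ratio of $\Omega(n)$. Without rate limits but with surplus forbidden, it forces $\Omega(\sqrt n)$. Both bounds hold for truthfulness in expectation and any capacity violation (Theorem 2.1).

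$\triangleright$ In the model analyzed in [9], which has no rate limits and permits surplus, we give a universally truthful mechanism with integral selections (Theorem 3.3). It assumes integer energy data and known bounds $N$ and $B$. Its expected cost is $O(\log^{15}N)B$ and its capacity violation is $O(\log N)$.

$\triangleright$ The mechanism has two components. The first makes offers that never depend on the recipient's bid, yet whose acceptances cover the shortage cheaply. The second merges each source's offers into a single truthful menu.

Polylogarithmic ratios were already known for related problems without incentives [2, 3]. What is new is achieving one truthfully with two private costs. The result is asymptotic: we have not optimized the exponent, and we report no experiments.

Sec. 2 gives the model and the lower bounds, Sec. 3 the mechanism, Sec. 4 related work, and Sec. 5 open questions. Appendix A contains the analysis.

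## 2 PROBLEM FORMULATION

### 2.1 System Model

There are slots $1,\dots,T$. The shortage $d_t$ is a nonnegative integer, revealed at the start of slot $t$. Source $i$ is available during $[a_i,b_i]$, has a positive integer capacity $c_i$, and has a rate limit $k_i$. These data are verifiable and are revealed at slot $a_i$. At that time the source also bids its private *type* $(f_i,u_i)\in\mathbb R_{\ge0}^2$. Being selected and supplying $Y$ units costs it $f_i+u_iY$. It is paid at departure.

The operator knows two numbers that do not depend on the bids: $N\ge\max\{8,n,T,\sum_td_t\}$ and a cost bound $B>0$.

**Table 1: Main notation**

| Notation | Description |
|---|---|
| $x_i$, $y_i(t)$, $Y_i$ | Selection, supply in slot $t$, and total supply of source $i$ |
| $L$ | $\lceil\log_2N\rceil+1$, which is at least 4 |
| $A$, $\gamma$ | $A=320L$ and $\gamma=AL^4$ |
| $s(\nu)$, $\ell(\nu)$, $h(\nu)$ | First slot, last slot and depth of a dyadic interval $\nu$ |
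| $\theta$ | A price level |
| $r_G$, $U_G$ | Budget and usage of a pool $G$ |
| $P_\nu$, $w_\nu$ | Local optimum and residual-shortage bound of $\nu$ |

### 2.2 Problem Formulation

S3P chooses $x_i\in\{0,1\}$ and $y_i(t)\ge0$, with $y_i(t)=0$ outside $[a_i,b_i]$, to minimize $\sum_i(f_ix_i+u_iY_i)$ subject to

$$Y_i=\textstyle\sum_t y_i(t)\le c_ix_i,\tag{1a}$$
$$y_i(t)\le k_ix_i,\tag{1b}$$
$$\textstyle\sum_i y_i(t)\ge d_t.\tag{1c}$$

We distinguish three models.

- The *rate-limited* model has all three constraints.
- The *exact-supply* model omits (1b) and requires equality in (1c).
- The *free-disposal* model omits (1b) and keeps (1c) as it is. This is the model of [9, Theorem 3.2].

Surplus energy always counts toward both cost and capacity.

Let OPT be the offline optimum. An online mechanism is *$(\alpha,\beta)$-competitive* if the following holds whenever $\mathrm{OPT}\le B$ for the reported types. Its expected cost is at most $\alpha B$, and with probability one it satisfies the constraints of its model, with $\beta c_i$ in place of $c_i$. For $B=\mathrm{OPT}$, as assumed in [9], this is the usual bi-criteria ratio.

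A source's utility is its payment minus its true cost. A mechanism is *truthful in expectation* if honest bidding maximizes expected utility for every shortage sequence and all bids of the others. It is *universally truthful* if honest bidding is optimal for every outcome of its coins as well. It is *individually rational* if honest utility is never negative.

### 2.3 Limits of Truthfulness

**Theorem 2.1.** *Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $N=2n+8$. For any $\beta$, an $(\alpha,\beta)$-competitive online mechanism that is truthful in expectation has $\alpha\ge m/8$ in the rate-limited model, and $\alpha\ge\sqrt m/8$ in the exact-supply model.*

*Proof.* Put $F=B/4$ and $\delta=B/(12m)$. We use $m$ pairs of sources of capacity 2. Pair $g$ is available only within slots $2g-1$ and $2g$, whose shortages are 1 and 0. A leftover source is placed in a slot with no shortage.

We fix the types one pair at a time. For pair $g$, consider a *test instance* that agrees with the construction through slot $2g-1$, has a positive shortage in slot $2g$, and has none later. The mechanism behaves identically on the two instances through slot $2g-1$.

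Suppose that, with the other bids fixed, some source must supply exactly one unit in slot $2g$ of the test instance, whether it bids $(F,0)$ or $(0,\delta)$. Let $z,z'$ be its expected supplies in slot $2g-1$ under these two bids, and $\pi,\pi'$ its expected payments. It is surely selected under both. Truthfulness for the two types therefore gives
$$\pi\ge\pi',\qquad \pi'-\delta(z'+1)\ge\pi-\delta(z+1).$$
Hence
$$z\ge z'.\tag{2}$$

**Rate-limited model.** Both sources are available in both slots with rate limit 1, and the test shortage is 2. When both bid $(0,\delta)$, one of them supplies at least $1/2$ in expectation in the first slot. Give that source type $(F,0)$ and the other type $(0,\delta)$. By (2), the former still supplies at least $1/2$ in expectation. It supplies at most 1, so it is selected with probability at least $1/2$. Each pair thus costs at least $B/8$ in expectation. Every instance used has $\mathrm{OPT}\le F+(m+2)\delta\le B$.

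**Exact-supply model.** The first source is available in both slots. The second is available only in the first slot and has type $(F',0)$, where $F'=B/(4\sqrt m)$. The test shortage is 1. There are two cases.

- The first source supplies at least $1/2$ in expectation in the first slot when it bids $(0,\delta)$. Then give it type $(F,0)$. By (2), the pair costs the mechanism at least $B/8$ in expectation. Offline it costs at most $F'$.
- Otherwise give it type $(0,\delta)$. The second source is then selected with probability at least $1/2$, so the pair costs the mechanism at least $B/(8\sqrt m)$ in expectation. Offline it costs at most $\delta$.

Once the first case has occurred $\lceil\sqrt m\rceil$ times, set all later shortages to zero. Whether or not this happens, the expected cost is at least $\sqrt m\,B/8$. Every instance used has $\mathrm{OPT}\le\lceil\sqrt m\rceil F'+F+(m+2)\delta\le B$. □

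If costs were public, the constructed instances would be solved optimally by serving each unit from the cheaper source. The loss is due entirely to incentives.

## 3 ONLINE SOLUTION

We now work in the free-disposal model. Replacing $c_i$ by $\min\{c_i,N\}$ does not change OPT, so assume $c_i\le N$. Sec. 3.1 describes a deterministic algorithm, OnOffer, that makes offers and serves the shortage. Sec. 3.2 turns it into a truthful mechanism, OnTruth.

### 3.1 Online Offer Algorithm

*3.1.1 Offers.* Let $\hat c_i$ be the least power of two that is at least $c_i$. The *volumes* of source $i$ are $1,2,4,\dots,\hat c_i$, and there are at most $L$ of them. A volume $v$ is *large* if $v\ge\hat c_i/L^2$, and *small* otherwise.

An *offer* to $i$ is a pair $(v,p)$ consisting of a volume and a positive price. It has a nominal quantity $\tilde v$ and a rounded price $\tilde p$:

- If $v$ is large, then $\tilde v=A\hat c_i$, and $\tilde p$ is $p$ rounded down to an even integer power of $L$.
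- If $v$ is small, then $\tilde v=AL^2v$, and $\tilde p$ is $p$ rounded down to an odd integer power of $L$.

A bid $(f,u)$ *accepts* the offer if $f+u\tilde v<\tilde p$. The mechanism evaluates this condition from the bid, so the source takes no further action. Since $Av\le\tilde v\le AL^2v$ and $p/L^2<\tilde p\le p$,
$$\gamma(f+uv)\le p\ \Longrightarrow\ \text{the bid accepts }(v,p)\ \Longrightarrow\ f+u\tilde v<p.\tag{3}$$

*3.1.2 Pools and Contracts.* Call the dyadic subintervals of $[1,2^{L-1}]$ *nodes*. They form a binary tree with depths $0,\dots,L-1$. As in an interval tree, the *home* of a source is the smallest node containing its availability interval.

If the home is a leaf, the source has one *part*. Otherwise it has two: its availability in the left child and its availability in the right child. Parts with the same home and side form a *pool*. The pool's *period* is the corresponding child, or the leaf itself.

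Order each pool by decreasing length of the part, breaking ties independently of bids. Left parts end together and right parts start together. So in every slot, the available parts of a pool form an initial segment of this order.

The *levels* are $\theta_0,2\theta_0,\dots,2^{10L-1}\theta_0$, where $\theta_0=B/N$. For a part $j$, let the *rank* $\rho_j(v,\theta)$ be one plus the number of earlier parts in its pool whose sources have volume $v$ and would accept $(v,\theta v)$.

Each pool $G$ has a *budget* $r_G(\theta,t)$, nondecreasing in $t$, which is defined below. An available part $j$ of $G$ receives the *contract* $(v,\theta)$ once its source would accept $(v,\theta v)$ and $v\rho_j(v,\theta)\le r_G(\theta,t)$. The contract can supply $8v$ units in total while the part remains available.

Each unit of shortage tries the levels in increasing order, until it finds an available contract with energy left. An unserved unit is said to reach $\theta^*=2^{10L}\theta_0$. Let $U_G(\theta,t)$ be the number of units that $G$ has served at level $\theta$ through slot $t$.

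*3.1.3 Budgets.* Budgets come from an offline problem solved at each node. Fix a level $\theta$. An *item* $e=(j,v)$ consists of a part and one of its source's volumes. If the source bids $(f,u)$, the item's *rent* is
$$q(e)=\gamma(f+uv)/\theta .$$
We keep only the items with $q(e)\le v$.

Fix also a node $\nu$. A pool whose period meets $\nu$ is of one of two kinds. It is *inside* $\nu$ if its home is contained in $\nu$. Otherwise it is *above* $\nu$, and its period contains $\nu$. Write
$$r_G^\nu=r_G(\theta,s(\nu)-1),\qquad U_G^\nu=U_G(\theta,s(\nu)-1).$$
Both are zero for pools inside $\nu$.

An item of $G$ is *ripe* for $\nu$ if $q(e)\le r_G^\nu/2$. Let $V_G^\nu(\tau)$ be the total volume of the ripe items of $G$ available in slot $\tau$. The pool is *clear* for $\nu$ in slot $\tau$ if
$$U_G^\nu\le\frac{4h(\nu)}{L}\,V_G^\nu(\tau).\tag{4}$$
Informally, ripe items were already affordable before $\nu$ began, and a clear pool has not worn them out. Pools inside $\nu$ are always clear.

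*Definition 3.1.* For $t\in\nu$, a *plan* rents some unripe items and assigns some units of shortage from slots $s(\nu),\dots,t$ to items. An item of volume $v$ takes at most $v$ units, all from slots in which it is available. It must be either rented, or ripe with its pool clear in the unit's slot. The plan's value is its total rent plus the number of unassigned units. The minimum value is $P_\nu(\theta,t)$.

The quantity $P_\nu(\theta,t)$ is nondecreasing in $t$. Lemma A.1 computes an estimate $\hat P_\nu$, also nondecreasing in $t$, with $P_\nu\le\hat P_\nu\le LP_\nu$. Set
$$w_\nu(\theta_0,t)=\sum_{\tau=s(\nu)}^td_\tau,\qquad w_\nu(2\theta,t)=\hat P_\nu(\theta,t)+\tfrac14w_\nu(\theta,t).\tag{5}$$
A pool with home $\nu$ has budget
$$r_G(\theta,t)=8L\,w_\nu(2\theta,t)\quad(t\in\nu),\tag{6}$$
and budget zero before $s(\nu)$. The definition is not circular, because $P_\nu$ uses only budgets and usage from before $s(\nu)$.

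For a source $i$ with home $\nu$, define $P_\nu^{-i}$, $\hat P_\nu^{-i}$ and $w_\nu^{-i}$ in the same way after deleting the items of $i$.

**Algorithm 1: OnOffer, at slot $t$**

1. For each node $\nu\ni t$, compute $w_\nu$, and compute $w_\nu^{-i}$ for each available source $i$ with home $\nu$.
2. For each available part $j$, with source $i$ and home $\nu$, each volume $v$ of $i$, and each level $\theta$:
   - If $v\rho_j(v,\theta)\le8L^2w_\nu^{-i}(2\theta,t)$, offer $(v,\theta v)$ to $i$.
   - If $v\rho_j(v,\theta)\le8Lw_\nu(2\theta,t)$ and $i$ would accept $(v,\theta v)$, give $j$ the contract $(v,\theta)$, unless it already has it.
3. Serve each unit of $d_t$ from a lowest-level available contract with energy left, if there is one.

**Theorem 3.2.** *OnOffer has the following properties.*

*(i) The offers made to a source do not depend on its bid.*

*(ii) A source that supplies energy has accepted an offer. It supplies at most $Av$ in total, where $v$ is the largest volume among its accepted offers.*

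*(iii) If $\mathrm{OPT}\le B$ for the bids, then every unit is served and $\sum_iK_i=O(L^{14})B$. Here $K_i$ is the maximum of $f_i+u_i\tilde v$ over the offers that $i$ accepts, or zero if it accepts none.*

The proof is in Appendix A.1.

### 3.2 Randomized Truthful Mechanism

OnOffer is not truthful, since a source might prefer a smaller offer to the one the operator needs. We therefore merge a source's offers into one convex function when it departs.

Let $\tilde p_0$ be the highest rounded price among its large offers. For each small volume $v$, let $\tilde p_v$ be the highest rounded price offered for $v$. Each is zero if there is no such offer. Put
$$g_0(u)=(\tilde p_0-uA\hat c_i)^+,\qquad g_v(u)=(\tilde p_v-u\tilde v)^+,$$
$$\Psi_i(u)=g_0(u)+\max_{v\text{ small}}g_v(u)+\frac1{L^2}\sum_{v\text{ small}}g_v(u),\tag{7}$$
where an empty maximum is zero.

The final sum makes the source willing to supply whatever was drawn under any small offer. Its low weight, together with the even and odd price grids, ensures that a source attracted by $\Psi_i$ comes close to accepting a single offer. Many sources could be that close simultaneously, and a random discount makes this unlikely.

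**Algorithm 2: OnTruth**

1. When source $i$ arrives, draw $X_i$ independently with $\Pr[X_i=x]=2^{-x-1}$ for $x=0,1,\dots$. Multiply both components of its bid by $\lambda_i=(1+2/L)^{-X_i}$.
2. Run OnOffer on the scaled bids. Select a source as soon as energy is drawn from it.
3. In slot $b_i$, after OnOffer has acted, let $(f,u)$ be the scaled bid of $i$. If $f<\Psi_i(u)$:
   - Select $i$, and draw surplus until its total supply is $Y_i=-\Psi_i'(u)$, where $\Psi_i'$ is the right derivative.
   - Pay it $(\Psi_i(u)+uY_i)/\lambda_i$.

   Otherwise pay it nothing.

**Theorem 3.3.** *In the free-disposal model, with integer shortages and capacities and known bounds $N$ and $B$, OnTruth is universally truthful, individually rational, and $(O(\log^{15}N),O(\log N))$-competitive. Its expected running time is polynomial in $N$ and the input length.*

The proof, including the fact that step 3 is well defined, is in Appendix A.2.

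## 4 RELATED WORK

S3P was introduced in [9], which builds on the online mixed packing and covering framework of Azar et al. [2]. For machine scheduling with start-up costs and a known optimum, Azar and Panigrahi [3] obtain polylogarithmic cost with logarithmic overload. Kesselheim et al. [11] give integral algorithms for more general objectives. These works take costs to be public, and their logarithmic exponents are much smaller than ours. Waiting until a purchase has become affordable is the familiar rent-or-buy principle, used for intervals in the parking permit problem [12].

Truthful demand-response auctions were designed by Zhou et al. [16, 17], who treat procurement as winner determination among submitted bids. In our setting, one report of a two-part cost governs a whole stay, and the quantity is decided online. Minooei and Swamy [13] design truthful mechanisms for multi-parameter covering problems, but offline.

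On the selling side, Babaioff et al. [4] study auctions with online supply. Devanur et al. [7] prove an impossibility for deterministic mechanisms with multi-parameter buyers in that setting. Theorem 2.1 is in the same spirit, and inequality (2) is an instance of weak monotonicity [5].

Several ingredients of our mechanism are borrowed. Its payments follow Rochet's convex-function characterization [14]. Gerding et al. [8] restore truthfulness in online vehicle charging by cancelling, or "burning", allocated units, possibly at departure. Our surplus draw is a covering counterpart of that idea. Geometric perturbations and their memorylessness appear in [1, 10, 11]. Lemma A.1 is the standard greedy argument for submodular cover [15], and pools come from interval trees [6]. To our knowledge, the budgets of Sec. 3.1.3 and the menu (7) are new.

## 5 CONCLUSION AND FUTURE WORK

With private start-up and unit costs, truthfulness makes the cost ratio of S3P polynomial if discharge rates are limited or surplus is forbidden. With neither restriction, and with known bounds $N$ and $B$, polylogarithmic cost and logarithmic capacity violation can be achieved together.

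Several questions remain. Our bound concerns the sources' costs, and we do not bound the operator's payments. Capacities and availability intervals are assumed verifiable. We do not know whether randomization is necessary, how far the exponent 15 can be lowered, or whether $\sqrt n$ is the right order under exact supply.

## A APPENDIX

### A.1 Proof of Theorem 3.2

We first construct the estimates used in (5).

**Lemma A.1.** *A deterministic polynomial-time algorithm computes $\hat P_\nu(\theta,t)$, nondecreasing in $t$, with $P_\nu\le\hat P_\nu\le LP_\nu$. The same holds for $P_\nu^{-i}$.*

*Proof.* The number of units that can be assigned, as a function of the set of rented items, is a maximum-flow value. It is therefore integer-valued, monotone and submodular.

For each guess of the largest rent in an optimal plan, discard the dearer items. Then repeatedly rent the item with the best marginal coverage per unit of rent. Return the best value over all guesses and all prefixes, including the empty prefix.

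Suppose an optimal plan pays rent $a$ and leaves $b$ units unassigned. If $a=0$, the empty prefix is optimal. Otherwise, for the right guess, consider the number of unassigned units in excess of $b$. While it is positive, a step of rent $q$ multiplies it by at most $1-q/a$. It is an integer and starts at most $N$. So the step that eliminates it begins after at most $a\ln N$ has been spent, and itself costs at most $a$. The value returned is at most $b+(1+\ln N)a\le LP_\nu$.

Finally, take the running maximum over $t$. This preserves both bounds because $P_\nu$ is nondecreasing. □

**Parts (i) and (ii).** Let $i$ have home $\nu$. It arrives no earlier than $s(\nu)$, so it cannot influence any $r_G^\nu$ or $U_G^\nu$. Thus $w_\nu^{-i}$ does not depend on its bid. Neither do its ranks, which proves (i).

Deleting the items of $i$ cannot affect (4), because its pools are inside $\nu$. Hence $\hat P_\nu\le LP_\nu\le LP_\nu^{-i}\le L\hat P_\nu^{-i}$, and so $w_\nu\le Lw_\nu^{-i}$. Every contract therefore corresponds to an accepted offer. Summing over two parts, $10L$ levels and all volumes up to $v$, the source supplies at most $2\cdot10L\cdot16v=Av$. This proves (ii).

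**Preliminaries for (iii).** For a set $E$ of items from one pool, let $E(\tau)$ be their total volume available in slot $\tau$. We use the following fact repeatedly.

> **Nesting.** A plan assigns at most $z$ units to $E$ during the slots $\tau$ with $E(\tau)\le z$.

Indeed, the available subsets of $E$ are nested. So all the items used in those slots are available together in one of them.

**Lemma A.2.** *Fix a pool $G$, a level $\theta$ and a slot $\tau$, and suppose $r=r_G(\theta,\tau)\ge1$. Let $E$ be a set of items of $G$, each of rent at most $r/2$. Then the level-$\theta$ contracts of $G$ available in slot $\tau$ have total volume at least $\min\{r/2,E(\tau)\}$.*

*Proof.* Let $n_v$ count the available parts whose sources have volume $v$ and would accept $(v,\theta v)$. Available parts form an initial segment, so the contract volume is
$$\sum_vv\min\{\lfloor r/v\rfloor,n_v\}.$$

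Let $v^*\in(r/2,r]$ be a power of two. Suppose an available item $e\in E$ has volume at least $v^*$. Its source satisfies $\gamma(f+uv^*)\le\theta q(e)<\theta v^*$. By (3), $n_{v^*}\ge1$, and the contract volume exceeds $r/2$.

Otherwise, every available item of $E$ has volume $v<v^*$. It is counted in $n_v$, by (3) and $q(e)\le v$. If $n_v\ge\lfloor r/v\rfloor$ for one of these volumes, that term alone exceeds $r/2$. If not, the sum is at least $E(\tau)$. □

Let $R_\nu(\theta,t)$ be the number of units from slots $s(\nu),\dots,t$ that reach level $\theta$. The next lemma explains the definition of $w_\nu$.

**Lemma A.3.** *For all $\nu$, all $t\in\nu$, and all $\theta\in\{\theta_0,2\theta_0,\dots,\theta^*\}$, we have $R_\nu(\theta,t)\le w_\nu(\theta,t)$.*

*Proof.* We use induction on $\theta$. At $\theta_0$ there is equality. Assume the claim at $\theta$. For a pool $G$ with home $\mu$, (5) and (6) give
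$$U_G(\theta,t)\le w_\mu(\theta,t)\le4w_\mu(2\theta,t)=\frac{r_G(\theta,t)}{2L}.\tag{8}$$
In particular, if an item $e$ of $G$ with volume $v$ is unripe for $\nu$, then
$$U_G^\nu\le\frac{r_G^\nu}{2L}<\frac{q(e)}L\le\frac vL.\tag{9}$$

Suppose the claim fails at $2\theta$. Consider the first unit after which the running count of some node $\nu$ exceeds $w_\nu(2\theta,t)$, where $t$ is the current slot. Up to this moment, no node's count has exceeded its bound by more than one.

Take an optimal plan for $P_\nu(\theta,t)$. For each pool $G$, define:

- $Q_G$, the rent that the plan pays in $G$;
- $E_G$, the items of $G$ that are ripe for $\nu$ or rented;
- $\Delta_G=U_G(\theta,t)-U_G^\nu$.

Then
$$\sum_G\Delta_G\le R_\nu(\theta,t)\le w_\nu(\theta,t).\tag{10}$$

Consider a unit that has reached $2\theta$ by this moment, in slot $\tau$, and that the plan assigns to an item of $G$. Let $\mu$ be the home of $G$, and put $r=r_G(\theta,\tau)$. The unit reached $\theta$, so $w_\mu(\theta,\tau)\ge1$. Hence $w_\mu(2\theta,\tau)\ge1/4$ and $r\ge1$.

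**Case 1: $r<2Q_G$.** Take the last such unit for $G$, and let $\tau$ be its slot. All such units are counted by $\mu$, so their number is at most
$$w_\mu(2\theta,\tau)+1\le5w_\mu(2\theta,\tau)=\frac{5r}{8L}\le Q_G.$$

**Case 2: $r\ge2Q_G$.** Every item of $E_G$ has rent at most $r/2$. The unit found all available level-$\theta$ contracts exhausted, so Lemma A.2 gives
$$U_G(\theta,\tau)\ge8\min\{r/2,E_G(\tau)\}.$$
By (8), the minimum cannot be $r/2$. Hence $U_G(\theta,\tau)\ge8E_G(\tau)$.

We also have $U_G^\nu\le4E_G(\tau)$. This follows from (4) if the unit's item is ripe, and from (9) if it is rented. Therefore $E_G(\tau)\le\Delta_G/4$. By nesting, $G$ has at most $\Delta_G/4$ units in this case.

Now add the units that the plan leaves unassigned, and use (10). The running count of $\nu$ is at most
$$P_\nu(\theta,t)+\tfrac14w_\nu(\theta,t)\le w_\nu(2\theta,t),$$
a contradiction. □

Next we show that the local optima add up, even though many nodes may use the same long-lived source.

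**Lemma A.4.** *Fix a node $\nu$, a slot $t\in\nu$, a level $\theta$ and a depth $h\ge h(\nu)$. Then*
$$\sum_\mu P_\mu\big(\theta,\min\{t,\ell(\mu)\}\big)\le4L\,w_\nu(2\theta,t),$$
*where $\mu$ ranges over the depth-$h$ nodes contained in $\nu$ with $s(\mu)\le t$.*

*Proof.* The case $h=h(\nu)$ is immediate, so let $h>h(\nu)$. We use induction on $t$, for all nodes at once. Take an optimal plan $\sigma$ for $P_\nu(\theta,t)$, and define $Q_G,E_G,\Delta_G$ as above.

**Early nodes.** Call $\mu$ *early for $G$* if $G$ is above $\mu$ and some item of $G$ rented by $\sigma$ is unripe for $\mu$. If such nodes exist, let $\mu_G$ be the last one. Then $r_G(\theta,s(\mu_G)-1)<2Q_G$.

Any other node that is early for $G$ lies in the home of $G$ and ends before $s(\mu_G)$. Apply the induction hypothesis to that home at slot $s(\mu_G)-1$. By (6), these other nodes contribute at most
$$\tfrac12\,r_G(\theta,s(\mu_G)-1)<Q_G$$
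to the sum. Remove them, for every $G$.

**Remaining nodes.** For each remaining $\mu$, build a plan from $\sigma$ as follows.

- Keep the assignments of $\sigma$ that lie in $\mu$.
- Among the pools inside or above $\mu$, rent the items that $\sigma$ rents and that are unripe for $\mu$.
- Drop the assignments to ripe items in slots where their pool is not clear for $\mu$.

Items ripe for $\nu$ are ripe for $\mu$, so this is a valid plan. Rent in a pool $G$ is paid by at most one remaining node, namely the one that $G$ is inside, or else $\mu_G$. So the total rent is at most $\sum_GQ_G$.

It remains to count the dropped units. Suppose a unit assigned to an item of $G$ is dropped in slot $\tau\in\mu$. Then
$$U_G^\mu>\frac{4h}L\,V_G^\mu(\tau).$$
On the other hand,
$$U_G^\nu\le\frac{4h(\nu)+1}L\,V_G^\mu(\tau).$$
This follows from (4) if the item is ripe for $\nu$. If $\sigma$ rents it, it follows from (9), because its volume is counted in $V_G^\mu(\tau)$. Subtracting, and using $h\ge h(\nu)+1$, we get
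$$V_G^\mu(\tau)<L\Delta_G/3.$$

For every remaining $\mu\ne\mu_G$ that $G$ is above, all items of $E_G$ are ripe, so $E_G(\tau)\le V_G^\mu(\tau)$. By nesting, these nodes together drop at most $L\Delta_G/3$ units from $G$. Nesting applied to the items ripe for $\mu_G$ gives the same bound for $\mu_G$. So at most $L\Delta_G$ units are dropped from $G$.

Adding the removed nodes, the rents, the dropped units and the units that $\sigma$ leaves unassigned, and using (10), the sum is at most
$$2P_\nu(\theta,t)+Lw_\nu(\theta,t)\le4Lw_\nu(2\theta,t).\qquad\square$$

**Part (iii): coverage.** Assume $\mathrm{OPT}\le B$. From now on, an omitted time argument means the last slot of the node.

By integrality of flows, there is an optimal schedule that is integral and has no surplus. For each part that supplies $y\ge1$ units in it, choose the volume $v\in[y,2y)$. The corresponding rent is $q\le2\gamma(f+uy)/\theta$. If $q\le v$, use that item in a plan for the root, renting it if $q>0$. Otherwise leave its $y<q$ units unassigned. Each source has at most two parts, so
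$$\theta P_{\rm root}(\theta)\le4\gamma B.$$

Multiplying (5) by $2\theta$ gives
$$2\theta\,w_\nu(2\theta)\le2L\,\theta P_\nu(\theta)+\tfrac12\,\theta w_\nu(\theta).\tag{11}$$
Since $\theta_0w_{\rm root}(\theta_0)\le B$, it follows that $\theta w_{\rm root}(\theta)\le16L\gamma B$ for every $\theta$ up to $\theta^*$. Moreover,
$$\theta^*\ge2^{9L+1}B>5120L^6B=16L\gamma B.$$
So $w_{\rm root}(\theta^*)<1$, and by Lemma A.3 every unit is served.

**Part (iii): cost.** Apply Lemma A.4 to the root at each of the $L$ depths, and then sum (11) over all nodes. For every $\theta$ at which they are defined,
$$\sum_\nu\theta P_\nu(\theta)\le32L^3\gamma B,\qquad\sum_\nu\theta w_\nu(\theta)\le128L^4\gamma B.\tag{12}$$

Fix an optimal plan for each $P_\nu(\theta)$. For a source $i$ with home $\nu$, let $y_i$ be the largest number of units assigned to its items by any one of the plans for $\nu$. Deleting those items gives $P_\nu^{-i}(\theta)\le P_\nu(\theta)+y_i$. By Lemma A.1 and (5), for every $t\in\nu$,
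$$w_\nu^{-i}(2\theta,t)\le L\big(w_\nu(2\theta)+2y_i\big).$$
An offer $(v,\theta v)$ made through a part of rank $\rho$ therefore satisfies at least one of
$$\text{(a)}\ \ v\rho\le16L^3w_\nu(2\theta),\qquad\qquad\text{(b)}\ \ v\le32L^3y_i.$$

*Offers satisfying (a).* Fix a pool, a level and a volume. Accepting parts have distinct ranks, so at most $16L^3w_\nu(2\theta)/v$ of them satisfy (a). By (3), each has $f_i+u_i\tilde v<\theta v$. Sum over the at most two pools per node, the $L$ volumes and the $10L$ levels. By (12), the total is $O(L^9\gamma B)$.

*Offers satisfying (b).* Let $\theta'$ be a level whose plan attains $y_i$. Source $i$ has at most two parts, each with geometrically increasing volumes. So that plan uses an item $e$ of $i$ with volume $v'\ge y_i/4$. This item is rented or has rent zero. Since $v\le128L^3v'$,
$$f_i+u_i\tilde v\le\gamma(f_i+u_iv)\le128L^3\,\theta'q(e).$$
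Charge the costliest such offer of each source to its item. Different sources are charged to different items, so by (12) the total is at most
$$128L^3\sum_{\nu,\theta'}\theta'P_\nu(\theta')=O(L^7\gamma B).$$

As $\gamma=320L^5$, we conclude that $\sum_iK_i=O(L^{14})B$. This proves Theorem 3.2. □

### A.2 Proof of Theorem 3.3

Fix a source $i$, all the coins, and the other bids. By Theorem 3.2(i), the function $\Psi=\Psi_i$ does not depend on the bid of $i$. It is convex and nonincreasing. Write $(f,u)$ for the scaled bid.

**The mechanism is well defined.** Suppose OnOffer has drawn energy from $i$, and let $v$ be the largest volume among the offers it accepts. The term of (7) for that volume, $g_0$ or $g_v$, exceeds $f$ at $u$. Hence $f<\Psi(u)$, and step 3 applies.

That term is positive near $u$. It contributes $A\hat c_i\ge Av$ to $Y_i$ if $v$ is large, and at least $\tilde v/L^2=Av$ if $v$ is small. By Theorem 3.2(ii), $Y_i$ is at least the energy already drawn.

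**Capacity and coverage.** The first two terms of (7) each have slope at most $A\hat c_i$ in absolute value. The third has slope at most $A\sum_{v\text{ small}}v\le A\hat c_i$. Thus
$$Y_i\le3A\hat c_i\le6Ac_i=O(\log N)\,c_i.$$
Scaling only lowers costs, so $\mathrm{OPT}\le B$ continues to hold for the scaled bids. By Theorem 3.2(iii), every shortage is covered.

**Truthfulness.** Let $(f,u)$ be the scaled true type. Honest bidding gives utility $(\Psi(u)-f)^+/\lambda_i\ge0$. A bid that is not selected gives zero. A selected bid with scaled unit cost $u'$ gives
$$\frac{\Psi(u')+\Psi'(u')(u-u')-f}{\lambda_i}\le\frac{\Psi(u)-f}{\lambda_i},$$
by convexity. So the mechanism is universally truthful and individually rational.

**Cost.** Say that $(f,u)$ *nearly accepts* an offer if $f+u\tilde v<(1+2/L)\tilde p$. Equivalently, the bid would accept it if $X_i$ were larger by one.

**Lemma A.5.** *If $f<\Psi(u)$, then the bid nearly accepts some offer made to $i$. Moreover, $f+uY_i\le2LK$, where $K$ is the maximum of $f+u\tilde v$ over the offers it nearly accepts.*

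*Proof.* Let the small volume $v$ maximize $g_v(u)$, and read $g_v$ as zero if there is no small volume. There are at most $L$ volumes, so
$$f<g_0(u)+(1+1/L)\,g_v(u).$$
If one of these two terms vanishes, the offer defining the other is nearly accepted.

Otherwise $\tilde p_0$ and $\tilde p_v$ are an even and an odd power of $L$, so they differ by a factor of at least $L$.

- If $\tilde p_0\ge L\tilde p_v$, then $f+uA\hat c_i<\tilde p_0+(1+1/L)\tilde p_0/L\le(1+2/L)\tilde p_0$.
- If $\tilde p_v\ge L\tilde p_0$, then $f+u\tilde v<\tilde p_v/L+(1+1/L)\tilde p_v=(1+2/L)\tilde p_v$.

This proves the first claim, and shows that $f\le K$.

Only offers with $u\tilde v<\tilde p$ contribute to the slope of $\Psi$ at $u$, and their weights in (7) total at most 3. Consider one such offer. If $f\le2\tilde p/L$, it is nearly accepted, so $u\tilde v\le K$. Otherwise $u\tilde v<\tilde p<Lf/2\le LK/2$. Hence $f+uY_i\le K+3LK/2\le2LK$. □

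Condition on all coins except $X_i$, which fixes the offers made to $i$. Let $H_i(x)$ be the largest *unscaled* cost $f_i+u_i\tilde v$ among the offers accepted when $X_i=x$, or zero if there is none. By Lemma A.5, the true cost of $i$ when $X_i=x$ is at most $2LH_i(x+1)$. Since $\Pr[X_i=x]=2\Pr[X_i=x+1]$, its expected cost is at most $4L\,\mathbb E[H_i(X_i)]$.

For every outcome of the coins, Theorem 3.2(iii) applied to the scaled bids gives
$$\sum_iH_i(X_i)\le O(L^{14})B\cdot\max_i\lambda_i^{-1}.$$
Also $\mathbb E[\lambda_i^{-L/4}]\le\mathbb E[e^{X_i/2}]<3$. Since $L\ge4$ and $3n\le2^{L+1}$, Jensen's inequality gives
$$\mathbb E\big[\max_i\lambda_i^{-1}\big]\le(3n)^{4/L}\le32.$$
The expected total cost is therefore $O(L^{15})B$.

**Running time.** Each slot requires polynomially many calls to Lemma A.1, and at most $N$ units are dispatched in total. This completes the proof. □
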